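\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Cov}{Cov}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bT}{\bm{\Theta}}
\newcommand{\est}{\widehat{\bm{\theta}}_n}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bs}{\bm{s}}
\newcommand{\Sn}{\bm{S}_n}
\newcommand{\Hn}{\bm{H}_n}
\newcommand{\A}[1]{$(\mathcal{A}.#1)$}
\newcommand{\Csrc}[1]{$(\mathcal{C}.#1)$}

\begin{document}
\begin{center}
{\Large\bf A short proof of the infill limit theorems for logistic
regression estimators for point processes}\\[.3in]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{verse}
{\footnotesize
\noindent
{\bf Abstract}\\
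\noindent
Van Lieshout and Lu showed that the logistic regression estimator of a
log-linear intensity function exists, is strongly consistent and is
asymptotically normal under infill asymptotics. We deduce all three
statements from one elementary inequality, which bounds the linearization
error of the score in terms of the increment of the score itself. The
inequality is global, so limit theorems are needed only at the true
parameter. The proof covers Poisson and general point processes together,
under fewer conditions. A separate argument treats the extension to other
unbiased estimating equations.\\[0.1in]

\noindent
{\em Keywords \& Phrases:} asymptotic normality, infill asymptotics,
logistic regression, point process, self-concordance, strong consistency.
}
\end{verse}

\section{Introduction}

The rate at which events such as fires or earthquakes occur in space and
time is often modelled as a log-linear function of covariates. A convenient
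way to fit the model is to add dummy points to the data and regress the
label `data' or `dummy' on the covariates \citep{Baddeley2014}. When the
study region is fixed, it is natural to assess the resulting estimator
under infill asymptotics, in which independent copies of the pattern are
superposed \citep{Waagepetersen2008}.

The limit theory in this regime is due to \citet{LL2022}; a later version
\citep{LLlater} adds simulations and a data example. Their main result has
three parts, each with its own proof. Strong consistency is derived from
the limit of the log-likelihood and a result of \citet{Guyon1995} on convex
contrasts. Asymptotic normality is derived from a second-order expansion of
the score. Existence is derived from a theorem of \citet{Sorensen1999},
which calls for a locally uniform law of large numbers.

General theory offers shorter routes. The classical treatment of generalized
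linear models \citep{Fahrmeir1985} controls the Hessian uniformly near the
true parameter. \citet{Yuan1998}, \citet{Jacod2018} and
\citet{Kuchibhotla2018} combine such control with a fixed point theorem.
\citet{Hjort1993} expand the rescaled log-likelihood, pass from pointwise
to uniform convergence by a convexity lemma, and then compare maximizers;
almost sure convergence takes a further argument. Closest to our approach
is the self-concordant analysis of \citet[Propositions~1--2]{Bach2010}. He
integrates a differential inequality for the third derivative into
exponential Taylor bounds and then studies a Newton step, reaching
deterministic estimates of the same kind as Lemma~\ref{l:root} below.
\citet{Faury2020} and \citet{Jun2021} developed this method for logistic
bandits.

Our proof rests on the observation that the error made in linearizing the
logistic function is at most the increment of its argument times the
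increment of its value. Summed over the points, these products give the
inner product of the parameter increment and the score increment. At a root
of the score, the latter increment is just the score at the true parameter,
which tends to zero. The remainder is therefore negligible compared with
the linear term before anything is known about the location of the root.
As a result, the proof needs no limiting contrast, third derivative,
uniform convergence or fixed point theorem. Its probabilistic ingredients
are the first two moments of a sum over a point process, the strong law,
the central limit theorem and Slutsky's theorem.

Section~\ref{s:background} fixes the notation. Section~\ref{s:main}
contains the whole proof of the main result. Section~\ref{s:general}, which
is supplementary, deals with other estimating equations, and
Section~\ref{s:conclusion} concludes.

\section{Background and notation}
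\label{s:background}

Point processes live on a bounded non-empty open set
$W\times T\subset\mathbb{R}^2\times\mathbb{R}$, over which every variable of
integration ranges. We write $\|\cdot\|$ for the Euclidean norm and the
associated operator norm.

\subsection{Model and infill regime}

The data pattern $X_n=\bigcup_{i=1}^nY_i$ and the dummy pattern
$D_n=\bigcup_{i=1}^nE_i$ are superpositions of independent point processes.
Each $E_i$ has a known intensity function $\rho>0$. Each $Y_i$ has
intensity function $\lambda_0=\lambda(\cdot\,;\bt_0)$, where
\[
\lambda(u;\bt)=b(u)\exp\left(\bt^\top\bz(u)\right),
\]
$b>0$ is a baseline, $\bz$ is an $\mathbb{R}^m$-valued covariate function
and $\bt_0$ lies in a parameter space $\bT\subset\mathbb{R}^m$. Independent
point processes that have intensity functions almost surely share no
points, so a sum over a union splits into sums over its components.

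\subsection{Logistic regression estimation}

Let $\sigma(a)=1/(1+e^{-a})$, so that $\sigma'=\sigma(1-\sigma)$, and put
\[
p_{\bt}(u)=\frac{\lambda(u;\bt)}{\lambda(u;\bt)+\rho(u)}
=\sigma\left(\bt^\top\bz(u)+\log\frac{b(u)}{\rho(u)}\right),
\qquad p_0=p_{\bt_0}.
\]
We omit the argument $x$ in sums over points. The logistic log-likelihood
\[
l_n(\bt)=\sum_{X_n}\log p_{\bt}+\sum_{D_n}\log(1-p_{\bt})
\]
is defined on all of $\mathbb{R}^m$. Its gradient (the score) and its
Hessian are
\begin{equation}
\bs_n(\bt)=\sum_{X_n}(1-p_{\bt})\bz-\sum_{D_n}p_{\bt}\bz,
\qquad
\nabla\bs_n(\bt)=-\sum_{X_n\cup D_n}p_{\bt}(1-p_{\bt})\bz\bz^\top.
\label{e:score}
\end{equation}
We set
\begin{equation}
\Sn=\bs_n(\bt_0)/n,\qquad \Hn=-\nabla\bs_n(\bt_0)/n,
\label{e:SH}
\end{equation}
and denote the smallest eigenvalue of $\Hn$ by $\kappa_n$.

\subsection{First two moments}

Let $Y$ be a point process with integrable intensity function $\lambda$,
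and let $\bm\varphi$ be a vector function with
$\int\|\bm\varphi\|\lambda\,du<\infty$. The Campbell--Mecke theorem
\citep[see][]{Daley2008} states that
\begin{equation}
\mathbb{E}\sum_Y\bm\varphi=\int\bm\varphi\lambda\,du.
\label{e:mean}
\end{equation}
If also $\int\|\bm\varphi\|^2\lambda\,du<\infty$ and $Y$ has a bounded pair
correlation function $h$, then the sum is square integrable and
\begin{equation}
\Cov\sum_Y\bm\varphi=\int\bm\varphi\bm\varphi^\top\lambda\,du
+\iint\bm\varphi(u)\bm\varphi(v)^\top\lambda(u)\lambda(v)
\left(h(u,v)-1\right)du\,dv.
\label{e:cov}
\end{equation}
In applying these formulas we shall meet the weight
\begin{equation}
w=\frac{\lambda_0\rho}{\lambda_0+\rho}
=(1-p_0)\lambda_0=p_0\rho=p_0(1-p_0)(\lambda_0+\rho).
\label{e:w}
\end{equation}

\section{Infill asymptotics for logistic regression estimators}
\label{s:main}

We work under the following conditions.

\begin{description}
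\item[\A1] The $Y_i$ are independent and identically distributed (i.i.d.),
so are the $E_i$, and the two sequences are independent.
\item[\A2] Their intensity functions are $\lambda_0$ and $\rho$, the
functions $b$ and $\rho$ are positive and integrable, and $\bT$ is open.
\item[\A3] The function $\bz$ is measurable and
$K=\sup_u\|\bz(u)\|$ is finite.
\item[\A4] No $\bt\in\bT$ other than $\bt_0$ satisfies
$\lambda(\cdot\,;\bt)=\lambda_0$ almost everywhere.
\item[\A5] The pair correlation functions $g$ of $E_i$ and $h$ of $Y_i$
exist and are bounded.
\end{description}

These are implied, in order, by conditions \Csrc1, \Csrc9, \Csrc5, \Csrc7
and \Csrc{10} of \citet{LL2022}, whose Poisson setting \Csrc2--\Csrc3 is a
special case with $h\equiv1$. We do not assume their two-sided bound \Csrc4
on $\rho/\lambda$ or the convexity \Csrc6 of $\bT$, and their positive
definiteness condition \Csrc8 will follow from \A4. By \A2--\A3, both
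intensity functions are integrable, so we may take all patterns to be
finite.

\subsection{Existence and strong consistency}

The two lemmas below are deterministic: they hold for every realization of
$(X_n,D_n)$. The first is the inequality on which the proof rests.

\begin{lemma}
\label{l:key}
Assume \A2--\A3. For $\bd\in\mathbb{R}^m$, let
$\bD=\Sn-\bs_n(\bt_0+\bd)/n$. Then
\begin{equation}
\|\Hn\bd-\bD\|\le K\,\bd^\top\bD.
\label{e:key}
\end{equation}
\end{lemma}

\begin{proof}
At each point of $X_n\cup D_n$, put $t=\bd^\top\bz$ and
$\eta=p_{\bt_0+\bd}-p_0$. By the mean value theorem, $\eta=q(1-q)t$ for some
$q$ between $p_0$ and $p_0+\eta$. In particular $t\eta\ge0$. As
$q\mapsto q(1-q)$ is $1$-Lipschitz on $[0,1]$,
\begin{equation}
|p_0(1-p_0)t-\eta|\le|t|\,|p_0-q|\le t\eta.
\label{e:scalar}
\end{equation}
By (\ref{e:score}), $n\Hn\bd=\sum p_0(1-p_0)t\bz$ and $n\bD=\sum\eta\bz$,
with sums over $X_n\cup D_n$. Hence
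$n\|\Hn\bd-\bD\|\le K\sum t\eta=nK\,\bd^\top\bD$.
\end{proof}

\begin{lemma}
\label{l:root}
Assume \A2--\A3 and suppose that $K\|\Sn\|<\kappa_n$. Then $\bs_n$ has
exactly one zero $\bt_n^*$ in $\mathbb{R}^m$. It is the unique maximizer of
$l_n$, and
\begin{align}
\|\bt_n^*-\bt_0\|&\le\frac{\|\Sn\|}{\kappa_n-K\|\Sn\|},
\label{e:size}\\
\|\Hn(\bt_n^*-\bt_0)-\Sn\|&\le K\|\Sn\|\,\|\bt_n^*-\bt_0\|.
\label{e:linear}
\end{align}
\end{lemma}

\begin{proof}
Call the right-hand side of (\ref{e:size}) $r$, and let
$\bt_n^*=\bt_0+\bd$ maximize $l_n$ over the closed ball with centre $\bt_0$
and radius $r+1$. Moving towards the centre cannot increase $l_n$, so
$\bd^\top\bs_n(\bt_n^*)\ge0$, that is, $\bd^\top\bD\le\bd^\top\Sn$. By
(\ref{e:key}) and the Cauchy--Schwarz inequality,
\begin{equation}
\kappa_n\|\bd\|^2\le\bd^\top\Hn\bd
\le(1+K\|\bd\|)\,\bd^\top\bD
\le(1+K\|\bd\|)\,\|\bd\|\,\|\Sn\|.
\label{e:chain}
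\end{equation}
This rearranges to $\|\bd\|\le r$, which is (\ref{e:size}). So $\bt_n^*$ is
interior to the ball and $\bs_n(\bt_n^*)=\bm0$. Thus $\bD=\Sn$, and
(\ref{e:key}) gives (\ref{e:linear}).

Since $\kappa_n>0$, the vectors $\bz(x)$, $x\in X_n\cup D_n$, span
$\mathbb{R}^m$. The Hessian in (\ref{e:score}) is therefore negative definite
everywhere, so $\bt_n^*$ is the only stationary point of $l_n$ and its
unique global maximizer.
\end{proof}

Let $G_n$ be the event that $K\|\Sn\|<\kappa_n$ and $\bt_n^*\in\bT$. On
$G_n$, maximizing $l_n$ over $\bT$ and solving $\bs_n(\bt)=\bm0$ in $\bT$
both yield $\bt_n^*$ and nothing else. We therefore cover both definitions
of the logistic regression estimator by letting $\est$ be any random vector
that equals $\bt_n^*$ on $G_n$.\footnote{The maximizer $\bt_n^*$ is
measurable on $\{K\|\Sn\|<\kappa_n\}$: it lies in a compact set $F$ exactly
when $\sup_Fl_n=\sup_{\mathbb{R}^m}l_n$, and both suprema can be taken over
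countable dense subsets.}

\begin{theorem}
\label{t:consistency}
Assume \A1--\A4. Almost surely, $G_n$ occurs for all large $n$, and
$\est\to\bt_0$. In particular, with probability tending to one, $\est$ is
the unique zero of $\bs_n$ and the unique maximizer of $l_n$ in $\bT$.
\end{theorem}

\begin{proof}
Both $\Sn$ and $\Hn$ are averages of $n$ i.i.d.\ integrable terms, one for
each pair $(Y_i,E_i)$. By the strong law, (\ref{e:mean}) and (\ref{e:w}),
almost surely
\begin{equation}
\Sn\to\int(w-w)\bz\,du=\bm0,\qquad
\Hn\to\bm U:=\int w\,\bz\bz^\top du.
\label{e:slln}
\end{equation}
If $\bm a^\top\bm U\bm a=0$, then $\bm a^\top\bz=0$ almost everywhere,
because $w>0$. The parameter $\bt_0+\epsilon\bm a$, which lies in $\bT$ for
small $\epsilon>0$, then gives the same intensity as $\bt_0$, so
$\bm a=\bm0$ by \A4. Thus $\bm U$ is positive definite and $\kappa_n$ has a
positive limit. Lemma~\ref{l:root} therefore applies for all large $n$, and
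$\bt_n^*\to\bt_0$ by (\ref{e:size}). As $\bT$ is open, it eventually
contains $\bt_n^*$.
\end{proof}

\subsection{Asymptotic normality}

The linearization is already contained in (\ref{e:linear}), so only a
covariance remains to be computed.

\begin{theorem}
\label{t:clt}
Assume \A1--\A5. Then $n^{1/2}(\est-\bt_0)$ converges in distribution to
$N(\bm0,\bm U^{-1}\bm V\bm U^{-1})$, where $\bm U$ is given by
(\ref{e:slln}) and
\[
\bm V=\bm U+\iint w(u)w(v)\,\bz(u)\bz(v)^\top
\left(g(u,v)+h(u,v)-2\right)du\,dv.
\]
\end{theorem}

\begin{proof}
The vector $\Sn$ is the average of the i.i.d.\ centred vectors
$\sum_{Y_i}(1-p_0)\bz-\sum_{E_i}p_0\bz$. Apply (\ref{e:cov}) to the two
independent sums and use (\ref{e:w}). Since
$(1-p_0)^2\lambda_0+p_0^2\rho=w$, the single integrals add up to $\bm U$,
while the double integrals add up to $\bm V-\bm U$. By the central limit
theorem, $n^{1/2}\Sn$ converges in distribution to $N(\bm0,\bm V)$. On $G_n$,
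(\ref{e:linear}) gives
\[
n^{1/2}(\est-\bt_0)=\Hn^{-1}\left(n^{1/2}\Sn+\bm R_n\right),
\qquad
\|\bm R_n\|\le K\,\|n^{1/2}\Sn\|\,\|\est-\bt_0\|.
\]
By Theorem~\ref{t:consistency}, $P(G_n)\to1$ and the bound on $\bm R_n$
tends to zero in probability. As $\Hn\to\bm U$, Slutsky's theorem finishes
the proof.
\end{proof}

Theorems~\ref{t:consistency} and~\ref{t:clt} contain Theorems~3.3, 3.8
and~3.11 of \citet{LL2022} for Poisson processes, as well as their
Theorems~4.1, 4.2 and~4.4 for general point processes.

\begin{remark}
The Lipschitz bound used in (\ref{e:scalar}) is a form of the
self-concordance property $|\sigma''|\le\sigma'$ of \citet{Bach2010} and is
familiar from work on logistic bandits \citep[e.g.,][]{Abeille2021}.
Inequality (\ref{e:scalar}) can also be deduced from the exponential bounds
of \citet[Lemma~9]{Faury2020}, and the middle step of (\ref{e:chain}) is
essentially their Lemma~10. \citet{Jun2021} likewise solve an inequality
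with the estimation error on both sides, and maximizing over a ball to
obtain a root is a classical device. The simplification here lies in
keeping the error in the form $t\eta$, which sums exactly to an inner
product with the score increment. We have not met the resulting inequality
(\ref{e:key}) elsewhere.
\end{remark}

\begin{remark}
The hypothesis of Lemma~\ref{l:root} cannot be relaxed to
$K\|\Sn\|<c\,\kappa_n$ for any $c>1$. Take $m=n=1$, $\bz\equiv1$, one data
point $x$ and no dummy points. Then $l_n$ has no maximizer, although
$K\|\Sn\|/\kappa_n=1/p_0(x)$ can be arbitrarily close to one.
\end{remark}

\section{Extension to other unbiased estimating equations}
\label{s:general}

\citet[Theorem~4.6]{LL2022} also treat estimating functions of the form
\begin{equation}
\bs_n(\bt)=\sum_{x\in X_n}\bm f(x;\bt)
-\sum_{x\in D_n}\bm f(x;\bt)\frac{\lambda(x;\bt)}{\rho(x)},
\label{e:general}
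\end{equation}
where $\bm f$ is a measurable $\mathbb{R}^m$-valued test function. Such a
function may have several zeros, and a local argument has to take the place
of Lemma~\ref{l:key}. For completeness we include one. It is the contraction
argument of \citet{Yuan1998} and \citet{Jacod2018}, in the quantitative form
of \citet[Theorem~2.2]{Kuchibhotla2018}, and we claim no novelty for it.
Write $\bm f_0=\bm f(\cdot\,;\bt_0)$ and add two conditions.

\begin{description}
\item[\A6] On a closed ball $B\subset\bT$ with centre $\bt_0$ and radius
$R>0$, the map $\bt\mapsto\bm f(u;\bt)$ is twice continuously
differentiable. Its partial derivatives of orders $0$, $1$ and $2$ are
bounded there in norm by a function $M(u)$ with
$\int M\lambda_0\,du<\infty$.
\item[\A7] The matrix
$\widetilde{\bm U}=\int\bm f_0\bz^\top\lambda_0\,du$ is invertible, and
$\int\|\bm f_0\|^2\lambda_0(1+\lambda_0/\rho)\,du<\infty$.
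\end{description}

In the numbering of \citet{LL2022}, \A6 follows from \Csrc{11}, and \A7
from \Csrc4, \Csrc{13} and \Csrc{14}. Their H\"older condition \Csrc{12} is
not needed.

\begin{theorem}
Assume \A1--\A3 and \A5--\A7, and define $\bs_n$ by (\ref{e:general}).
There are random vectors $\est\in\bT$ such that, almost surely,
$\bs_n(\est)=\bm0$ for all large $n$ and $\est\to\bt_0$. Moreover,
$n^{1/2}(\est-\bt_0)$ converges in distribution to
$N(\bm0,\widetilde{\bm U}^{-1}\widetilde{\bm V}
(\widetilde{\bm U}^{-1})^\top)$, where
\begin{align*}
\widetilde{\bm V}={}&\int\bm f_0\bm f_0^\top\lambda_0
\left(1+\lambda_0/\rho\right)du\\
&+\iint\bm f_0(u)\bm f_0(v)^\top\lambda_0(u)\lambda_0(v)
\left(g(u,v)+h(u,v)-2\right)du\,dv.
\end{align*}
\end{theorem}

\begin{proof}
Define $\Sn$ and $\Hn$ by (\ref{e:SH}), and now let $\kappa_n$ be the
smallest singular value of $\Hn$. Again $\Sn$ and $\Hn$ are averages of
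i.i.d.\ terms. By (\ref{e:mean}), their means are $\bm0$ and
$\widetilde{\bm U}$, since the contributions of $\nabla\bm f$ from $Y_i$ and
$E_i$ cancel in expectation. By (\ref{e:cov}), the terms of $\Sn$ have
covariance matrix $\widetilde{\bm V}$. Hence $\Sn\to\bm0$ and
$\Hn\to\widetilde{\bm U}$ almost surely, and $n^{1/2}\Sn$ converges in
distribution to $N(\bm0,\widetilde{\bm V})$.

By \A3, the ratio $\lambda(u;\bt)/\lambda_0(u)=\exp((\bt-\bt_0)^\top\bz(u))$
and its first two derivatives in $\bt$ are bounded on $B$, uniformly in $u$.
So \A6 and the mean value inequality provide a constant $C$ such that, for
$\bt\in B$,
\begin{equation}
\left\|\frac{\nabla\bs_n(\bt)}{n}+\Hn\right\|\le L_n\|\bt-\bt_0\|,
\qquad
L_n=\frac Cn\Big(\sum_{X_n}M+\sum_{D_n}\frac{M\lambda_0}{\rho}\Big).
\label{e:lip}
\end{equation}
By the strong law, $L_n$ has a finite limit. Put $r_n=2\|\Sn\|/\kappa_n$.
Almost surely, for all large $n$,
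\begin{equation}
\kappa_n>0,\qquad r_n\le R,\qquad L_nr_n\le\kappa_n/2.
\label{e:good}
\end{equation}

Suppose that (\ref{e:good}) holds, and consider the map
$\bt\mapsto\bt+\Hn^{-1}\bs_n(\bt)/n$ on the closed ball with centre $\bt_0$
and radius $r_n$. By (\ref{e:lip}) its derivative has norm at most $1/2$,
and it moves the centre by at most $r_n/2$. It is thus a contraction of the
ball into itself. Its iterates from $\bt_0$ converge to a fixed point
$\est$, which is a zero of $\bs_n$ and, as a limit of random vectors, is
measurable. When (\ref{e:good}) fails, give $\est$ any fixed value in $\bT$.

Under (\ref{e:good}) we have $\|\est-\bt_0\|\le r_n$, so $\est\to\bt_0$
almost surely. Integrating (\ref{e:lip}) along the segment from $\bt_0$ to
$\est$ gives
\[
\|\Hn(\est-\bt_0)-\Sn\|\le L_nr_n^2=O_P(1/n),
\]
and Slutsky's theorem yields the limit law.
\end{proof}

\section{Conclusion}
\label{s:conclusion}

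Inequality (\ref{e:key}) reduces the infill theory of the logistic
regression estimator to the behaviour of two averages, the score and the
Hessian at the true parameter. Their strong laws give existence, uniqueness
and strong consistency, and the central limit theorem for the score gives
asymptotic normality. Because Lemmas~\ref{l:key} and~\ref{l:root} hold for
every finite pattern, they can also be used for dependent replicates or
growing windows, provided the covariates stay bounded and limit theorems
for the two averages are available.

\end{document}
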